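# Bayesian Classification of Hidden Markov Models with an Unbounded Number of States

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Bayesian classification of a finite valued ergodic process by a collection of Hidden Markov Models, none of which need be correct. Kehagias showed that the posterior concentrates on the models of least cross entropy. He assumed a fixed number of states, a countable collection, three positivity conditions and, for infinite collections, a gap in the cross entropies. We first show that only the bound on the number of states is needed, and we find the exponential rate of every posterior probability. Our main result allows the number of states $K$ to be unbounded. Suppose that the data are a stationary coding of an i.i.d. process and that the emission probabilities are bounded below. Then the prior law of $K$ guarantees convergence if and only if $\exp(K^a)$ has finite prior mean for every $a<2$. If either supposition is dropped, no law of unbounded support guarantees convergence.

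## 1 Introduction

A stationary ergodic process with finitely many values is observed up to time $t$. We have a collection of Hidden Markov Models (HMM's) with a prior on it, and we rank the models by posterior probability. The process need not be one of the models. Does the posterior find the models that describe it best in the long run?

Kehagias [9, Theorems 1 and 2] gave a positive answer for a countable collection of models with the same number of states. He assumed uniform positive lower bounds on the transition probabilities, on the emission probabilities and on the conditional probabilities of the data. For an infinite collection he also assumed a gap between the cross entropies of good and bad models. Our contributions are these.

1. For a bounded number of states we remove countability, the gap and all three lower bounds, and we compute the exact exponent of the posterior probability of every set of models.

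2. For an unbounded number of states we find the necessary and sufficient condition on the prior law of that number. Roughly, its tail must be at most $\exp(-k^{2-o(1)})$. This is the main result.

3. We show that the two hypotheses of the main result cannot be dropped. Under these hypotheses, ignoring models with more than $\sqrt t$ states restores convergence for every prior.

Posteriors under incorrect models were studied by Berk [3] for independent data. Grünwald and Langford [7] showed that they can be inconsistent even on a countable collection. For a single HMM, Leroux [12] obtained the limit of the normalized log-likelihood from the subadditive ergodic theorem, and his argument needs no positivity (see [11, Lemma 5]). The difficulty is therefore to control infinitely many models at once.

Maximum likelihood for incorrect HMM's was treated by Mevel and Finesso [15] and by Douc and Moulines [5]. The latter allow any ergodic source and a compact parameter set. Their finite state result requires positive emissions and a uniformly positive power of the transition matrix. McGoff, Mukherjee and Nobel [14] prove posterior concentration for ergodic data and compact families of hidden Gibbs measures on a fixed mixing shift of finite type. Lehéricy [11] treats penalized likelihood for exponentially mixing data, with $O(\log t)$ states and transition probabilities at least of order $1/\log t$. The papers [5, 11, 14] allow general observation spaces, which we do not. Gassiat and Rousseau [6] treat an unknown number of states when the model is correct.

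The general theorems of Shalizi [17] and Mildner [16] take as a hypothesis that the likelihood is controlled on a growing family of models. Shalizi remarks that conditions on the prior alone do not seem to suffice. We prove such control for HMM's with up to $t^{1/2+o(1)}$ states and arbitrary transition matrices. These models can have more parameters than there are observations. The scale $t\approx K^2$ also appears in the redundancy bounds of Han, Jiang and Wu [8]. Those bounds compare a likelihood with a universal code, whereas we must compare it with its own long-run rate.

Section 2 fixes notation and Section 3 recalls the algorithm. The theorems are stated in Section 4. Section 5 constructs the examples behind the negative results, and Section 6 concludes. The theorems are proved in the Appendix.

## 2 Preliminaries

The *source* $\{Y_t\}$ is a stationary ergodic process with values in $\Omega=\{1,\dots,L\}$. Its law is $\pi$, its probability function is $p$ and its entropy rate is $H(p)$. We write $y_1^t=y_1\dots y_t$, and $\mathbb E$ denotes expectation over the source.

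The source is a *B-process* if it can be represented as $Y_t=f((\xi_{t+i})_{i\in\mathbb Z})$, with $\{\xi_i\}$ i.i.d. and $f$ measurable. The output of any stationary HMM with an irreducible aperiodic hidden chain is a B-process (see [18]). The definition involves no rate of mixing.

A *model* $\theta$ consists of a number of states $K=K(\theta)$, a $K\times K$ transition matrix $P$, a $K\times L$ emission matrix $Q$ and an initial probability vector $\nu$ with positive entries. The matrices may have zeros, and $P$ may be reducible or periodic. Every stationary HMM is of this form once its states of probability zero are deleted.

Put $M(y)_{xz}=P_{xz}Q_{zy}$ and $M(y_1^t)=M(y_1)\cdots M(y_t)$. The likelihood is $p^\theta(y_1^t)=\nu M(y_1^t)\mathbf 1$. If $\|\cdot\|$ denotes the largest row sum, then

$$(\min_x\nu_x)\,\|M(y_1^t)\|\le p^\theta(y_1^t)\le\|M(y_1^t)\|\le1.\tag{1}$$

By (1) and subadditivity we can define

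$$h(\theta)=\lim_{t\to\infty}-\frac1t\,\mathbb E\log p^\theta(Y_1^t)=\sup_{t\ge1}-\frac1t\,\mathbb E\log\|M(Y_1^t)\|\in[0,\infty].\tag{2}$$

The cross entropy of [9] is $H(p^\theta;p)=h(\theta)-H(p)$. Only differences of cross entropies matter, so we work with $h$.

A *collection* is a measurable space $\Theta$ that indexes models measurably, together with a prior $\Pi_0$. For measurable $A\subset\Theta$, let $h(A)$ be the $\Pi_0$-essential infimum of $h$ on $A$, with $h(A)=\infty$ if $\Pi_0(A)=0$. We assume throughout that $h^*=h(\Theta)$ is finite. In the *countable case*, $\Theta$ is countable and each $\theta$ has prior weight $p_0^\theta>0$.

## 3 The Classification Algorithm

The algorithm of [9] keeps a vector of forward probabilities for each model:

$$\alpha_0^\theta=\nu,\qquad \alpha_t^\theta=\alpha_{t-1}^\theta M(y_t),\qquad p^\theta(y_1^t)=\alpha_t^\theta\mathbf 1 .$$

At time $t$ it reweights the previous posterior by $p^\theta(y_1^t)/p^\theta(y_1^{t-1})$ and normalizes. The result, which makes sense for any prior, is

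$$\Pi_t(A)=\frac{\int_Ap^\theta(y_1^t)\,d\Pi_0(\theta)}{\int_\Theta p^\theta(y_1^t)\,d\Pi_0(\theta)}.\tag{3}$$

In the countable case it also returns a Maximum A Posteriori (MAP) estimate $\hat\theta_t$, that is, a maximizer of $p_0^\theta\,p^\theta(y_1^t)$.

Given integers $k_t\to\infty$, the *truncated algorithm* restricts both integrals in (3), and the maximization, to the models with $K(\theta)\le k_t$.

We say that the algorithm *converges* if, for $\pi$-almost all $y$,

$$\lim_{t\to\infty}\frac1t\log\Pi_t(A)=-(h(A)-h^*)\quad\text{for every measurable }A,\tag{4}$$

and, in the countable case, $h(\hat\theta_t)\to h^*$. In particular, $\Pi_t(h\ge h^*+\varepsilon)$ then tends to zero exponentially fast for every $\varepsilon>0$.

In the countable case we say that the algorithm *fails* if, for some $\varepsilon>0$ and $\pi$-almost all $y$,

$$\limsup_{t\to\infty}\Pi_t(h\ge h^*+\varepsilon)=1\qquad\text{and}\qquad\limsup_{t\to\infty}h(\hat\theta_t)\ge h^*+\varepsilon .$$

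## 4 Convergence of the Classification Algorithm

Each theorem uses some of the following conditions.

**A** Conditions on the source.

- **A1** $\{Y_t\}$ is stationary ergodic.
- **A2** $\{Y_t\}$ is a B-process. This implies A1.

**B** Conditions on the models.

- **B1** $\Pi_0(K\le K_0)=1$ for some finite $K_0$.
- **B2** There is $\gamma>0$ such that $Q_{xy}\ge\gamma$ for all models in $\Theta$ and all $x,y$.

**C** The weights $w_k=\Pi_0(K=k)$ satisfy $\sum_kw_k\exp(k^a)<\infty$ for every $a<2$.

**Theorem 1** *Under A1 and B1 the algorithm converges.*

**Remark:** Applying (4) to two singletons gives Theorem 1 of [9], with its rate. Applying it to the set of bad models gives both cases of Theorem 2 of [9]. The infimum $h^*$ need not be attained.

The next two theorems form our main result.

**Theorem 2** *Under A2, B2 and C the algorithm converges.*

**Theorem 3** *Let $L=2$ and let $w$ be a probability distribution on the positive integers. In each case below, the algorithm fails for some source and some countable collection with $\Pi_0(K=k)=w_k$ for all $k$. Every model in the collection is stationary and has strictly positive $P$ and $Q$.*

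**Case 1:** *$w$ violates C. The source can be taken to be fair coin tossing, and the collection to satisfy B2.*

**Case 2:** *$w$ has infinite support. The source can be taken to satisfy A1, with all conditional probabilities at least $1/4$, and the collection to satisfy B2.*

**Case 3:** *$w$ has infinite support. The source can be taken to satisfy A2.*

**Remark:** Theorems 1–3 determine exactly which laws $w$ guarantee convergence, whatever the prior does among models of the same size.

| Sources | Arbitrary emissions | Emissions bounded below |
|---|---|---|
| All ergodic processes | finite support | finite support |
| All B-processes | finite support | condition C |

**Remark:** Geometric and Poisson laws violate C, and so does $w_k\propto\exp(-k^{1.99})$. The law $w_k\propto\exp(-k^2/\log^{100}(k+1))$ satisfies C, although its penalty per parameter tends to zero.

When C is violated, truncation repairs the algorithm.

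**Theorem 4** *Assume A2 and B2. Let $k_t\to\infty$ with $\limsup_t\log k_t/\log t\le1/2$. Then the truncated algorithm converges, for every prior.*

## 5 Examples of Misclassification

In this section $\Omega=\{1,2\}$, and $H_2$ is the binary entropy function in natural units. Each example provides:

- a source, a one-state model $\theta_0$ with positive emissions, and a number $\varepsilon>0$;
- integers $K_1<K_2<\cdots$ with $w_{K_j}>0$, and times $t_j\to\infty$;
- finite sets $\mathcal B_j$ of stationary models with irreducible $P$ and at most $K_j$ states.

The models in $\mathcal B_j$ are worse than $\theta_0$ in the long run:

$$h(\theta)\ge h(\theta_0)+2\varepsilon\qquad(\theta\in\mathcal B_j).\tag{5}$$

Yet one of them looks better at time $t_j$. Almost surely, for all large $j$,

$$\frac{w_{K_j}}{|\mathcal B_j|}\max_{\theta\in\mathcal B_j}p^\theta(Y_1^{t_j})\ge\exp\big(-t_j(h(\theta_0)-\varepsilon)\big).\tag{6}$$

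**Example 1: memorizing coin tosses.** Suppose that $w$ violates C. Then for some $b\in(1,2)$ we have $w_k\ge\exp(-k^b)$ for infinitely many $k$. Let the source be a fair coin and let $\theta_0$ be any biased coin with positive emissions. Define $\varepsilon>0$ by $h(\theta_0)=\log2+4\varepsilon$.

Fix $b-1<r<r'<1$ and $d\in(0,1/2)$ with $H_2(d)<(1-r')\log2$. Take $\gamma\in(0,1/2)$ so small that

$$d\log(1/\gamma)\ge h(\theta_0)+2\varepsilon,\qquad-\log(1-\gamma)\le\varepsilon .$$

For a large $k$ as above, let $m$ be the largest integer with $m2^m\le k$, and put

$$W=2^m,\qquad D=\lceil W^r\rceil,\qquad N=\lceil WD/(1+\varepsilon)\rceil,\qquad t=Nm .$$

Since $k=W^{1+o(1)}$, both $k^b$ and $W\log D$ are $o(t)$.

Arrange the $W$ words of $\Omega^m$ in a cycle and write $u^+$ for the word after $u$. A model is specified by choosing, for each word $u$, a set $\Gamma(u)$ of $D$ words that contains $u^+$. Its states are the pairs $(u,i)$ with $1\le i\le m$. State $(u,i)$ emits the $i$-th letter of $u$ with probability $1-\gamma$. For $i<m$ it moves to $(u,i+1)$. State $(u,m)$ moves to $(v,1)$, with $v$ uniform in $\Gamma(u)$. The set $\mathcal B$ of these models has at most $(eW/D)^{WD}$ members.

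To check (5), note that a model has at most $kD^{l/m+1}\le kD\,2^{r'l}$ possible state sequences of length $l$. Each spells a word. The probability that $Y_1^l$ is within Hamming distance $dl$ of one of these words is at most $kD\,2^{r'l}e^{lH_2(d)}2^{-l}$, which tends to zero as $l\to\infty$. Outside this event $p^\theta(Y_1^l)\le\gamma^{dl}$. Hence $h(\theta)\ge d\log(1/\gamma)$.

To check (6), cut $Y_1^t$ into $N$ words of length $m$. By the Chernoff bound, each word occurs at most $D-1$ times, except with probability at most $We^{-c_\varepsilon D}$ for some $c_\varepsilon>0$. In that case some model in $\mathcal B$ allows all the observed successions of words.

The stationary vector $\nu(u,i)$ of this model does not depend on $i$, and $\nu(u^+,1)\ge\nu(u,1)/D$. So all its entries are at least $(mW)^{-1}D^{-W}$, and its likelihood is at least $(mW)^{-1}D^{-W-N}(1-\gamma)^t$. Minus the logarithm of the left side of (6) is therefore at most

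$$WD\log(eW/D)+N\log D+\varepsilon t+o(t)\le(1+\varepsilon)N\log(eW)+\varepsilon t+o(t)\le t(\log2+3\varepsilon).$$

Choose the $K_j$ among these $k$ so that the exceptional probabilities are summable. The Borel–Cantelli lemma gives (6).

**Example 2: an almost periodic source.** Let $w$ have infinite support. Start with $q_1=2$ and choose successively

- $K_j\ge q_j$, larger than its predecessor, with $w_{K_j}>0$;
- an integer $t_j\ge j\log(q_j/w_{K_j})$;
- a power of two $q_{j+1}\ge2^{j+1}q_jt_j$.

Put $\omega_j=\sum_{i\le j}1/q_i$ and $\omega=\lim\omega_j$. The binary expansion of $\omega$ is not eventually periodic, so $\omega$ is irrational.

On $\mathbb R/\mathbb Z$ let $\chi=1$ on $[0,1/2)$ and $\chi=2$ elsewhere, and let $U$ be uniform. Obtain $Y_s$ from $\chi(U+s\omega)$ by changing each letter independently with probability $1/4$. This source is ergodic, being a factor of the product of an irrational rotation and an i.i.d. process. Its conditional probabilities are at least $1/4$. Let $\theta_0$ be the fair coin and let $\varepsilon=1/20$.

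The set $\mathcal B_j$ has one member $\theta_j$. Its states are the multiples of $1/q_j$ in $\mathbb R/\mathbb Z$. State $x$ emits $\chi(x)$ with probability $3/4$ and moves to $x+\omega_j$. The chain is irreducible because $q_j\omega_j$ is odd.

Each of the $q_j$ state sequences has period $q_j$. Along every residue class modulo $q_j$, both letters of $Y$ almost surely have frequency $1/2$. So $h(\theta_j)=\frac12\log\frac{16}3>\log2+2\varepsilon$, which is (5).

Round $U$ down to a multiple $U_j$ of $1/q_j$. Since $t_j(\omega-\omega_j)\le2^{-j}/q_j$, we have $\chi(U_j+s\omega_j)=\chi(U+s\omega)$ for all $s\le t_j$, except with probability at most $2^{-j}$. Thus, almost surely,

$$p^{\theta_j}(Y_1^{t_j})\ge q_j^{-1}\exp\big(-t_j(H_2(1/4)+o(1))\big).$$

Since $H_2(1/4)<\log2-\varepsilon$, the choice of $t_j$ gives (6).

**Example 3: a very rare word.** Again let $w$ have infinite support. Choose $2\le K_1<K_2<\cdots$ in the support, and $t_j\ge j$ with $w_{K_j}2^{-t_j-1}\ge3^{-t_j}$. Let $\xi_s$ be i.i.d. nonnegative integers of unbounded support, with

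$$\mathrm{Prob}(\xi_s=0)=1/2,\qquad\mathrm{Prob}(\xi_s\ge K_j)\le2^{-j}/t_j .$$

Let $\sigma(s)$ be the last time $i\le s$ with $\xi_i>0$. Put $Y_s=2$ if $1\le s-\sigma(s)\le\xi_{\sigma(s)}$, and $Y_s=1$ otherwise. This is a B-process with $p(1)\ge1/2$. Let $\theta_0$ emit $1$ with probability $1/16$, so that $h(\theta_0)\ge\log4$. Let $\varepsilon=\log(4/3)$.

The set $\mathcal B_j$ has one member $\theta_j$, with states $0,\dots,K_j-1$. State $0$ emits $1$ and the other states emit $2$. The last state moves to $0$. Every other state $i$ moves to $0$ or to $i+1$ with equal probabilities.

A run of $K_j$ twos is possible for the source and impossible for $\theta_j$. So $h(\theta_j)=\infty$, which gives (5). Such a run can start at time $s$ only if $\xi_{\sigma(s)}\ge K_j$, so it occurs in $Y_1^{t_j}$ with probability at most $2^{1-j}$. If it does not occur, then $p^{\theta_j}(Y_1^{t_j})\ge2^{-t_j-1}$, because $\nu_0\ge1/2$. The Borel–Cantelli lemma gives (6).

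## 6 Conclusions

With a bounded number of states, Bayesian classification of HMM's converges for every ergodic source and every prior with $h^*<\infty$. With an unbounded number of states, B-process data and emissions bounded below, condition C is the exact requirement on the prior law of the number of states. The negative results concern the worst prior with a given law $w$. They do not decide whether particular priors, such as those with Dirichlet rows, tolerate heavier tails.

## A Appendix: Proof of Theorems

We use three standard results. The first is Kingman's theorem [10], and the other two can be found in [4].

- *Subadditive ergodic theorem.* Under A1, for any matrices $M(1),\dots,M(L)$, the sequence $t^{-1}\log\|M(Y_1^t)\|$ converges almost surely to $\inf_mm^{-1}\mathbb E\log\|M(Y_1^m)\|\in[-\infty,\infty)$.
- *Bernstein's inequality.* Let $X$ have mean $1$ and be a sum of independent nonnegative terms, each either constant or bounded by $\zeta$. Then $\mathrm{Prob}(|X-1|>\delta)\le2\exp(-\delta^2/(3\zeta))$ for $0<\delta\le1$.
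- *McDiarmid's inequality.* Let $X$ be a function of $l$ independent variables that changes by at most $\zeta$ when one of them is changed. Then $X$ exceeds its mean by more than $v>0$ with probability at most $\exp(-2v^2/(l\zeta^2))$.

A function on $\Omega^t$ is called *$c$-Lipschitz* if changing one letter changes its value by at most $c$. The central estimate is the following.

**Lemma 5** *Assume A2 and let $\gamma,\varepsilon>0$. There is $\eta>0$ such that, for $\pi$-almost all $y$ and all large $t$,*

$$\log p^\theta(y_1^t)\le-t\,(h(\theta)-\varepsilon)$$

*simultaneously for all models with $K\le t^{1/2+\eta}$ and all entries of $Q$ at least $\gamma$.*

We prove it after Lemmas 6–9. Lemma 6 handles a fixed number of states. It combines the use of subadditivity in [12] with bracketing, as in the Glivenko–Cantelli theorem.

**Lemma 6** *Assume A1. For each $K$, the function $e^{-h}$ is continuous on the set of all pairs $(P,Q)$ with $K$ states. For $\pi$-almost all $y$ and every $K$, $\|M(y_1^t)\|^{1/t}\to e^{-h}$ uniformly on this set.*

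**Proof:** For any $L$-tuple $M$ of nonnegative $K\times K$ matrices, put

$$\lambda_t(M)=\|M(y_1^t)\|^{1/t},\qquad\lambda(M)=\inf_m\prod_{u\in\Omega^m:\ p(u)>0}\|M(u)\|^{p(u)/m}.$$

Both functions are nondecreasing in every entry and homogeneous of degree one. The function $\lambda$ is upper semicontinuous, being an infimum of continuous functions. It equals $e^{-h}$ when $M$ comes from a model. By Kingman's theorem, for almost all $y$ we have $\lambda_t(M)\to\lambda(M)$ for all rational tuples of all sizes. Fix such a $y$.

Let $M$ come from a model and let $0<\varepsilon<1$. Choose a rational tuple $M^+$, strictly larger than $M$ in every entry, with $\lambda(M^+)\le\lambda(M)+\varepsilon$. Choose a rational tuple $M^-$ with $(1-\varepsilon)M\le M^-\le M$, strictly smaller than $M$ wherever $M$ is positive. Then $\lambda(M^-)\ge(1-\varepsilon)\lambda(M)\ge\lambda(M)-\varepsilon$.

The set $\{M':M^-\le M'\le M^+\}$ is a neighborhood of $M$ among nonnegative tuples. By monotonicity, $\lambda$ varies by at most $2\varepsilon$ on it, and $\limsup_t\sup|\lambda_t-\lambda|\le2\varepsilon$ on it. The first fact gives continuity. The second gives uniform convergence, because the pairs $(P,Q)$ form a compact set. •

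**Lemma 7** *For a model with $K$ states and $h(\theta)<\infty$, and for $m\ge1$, put $\ell_{xz}=\mathbb E\log M(Y_1^m)_{xz}\in[-\infty,0]$. Every sequence of states $z_0,\dots,z_N$ satisfies*

$$\sum_{b=1}^N\ell_{z_{b-1}z_b}\le-(N-K)\,m\,h(\theta).$$

**Proof:** Consider a cycle of $l$ steps and go around it $i$ times. The product of the corresponding entries of $il$ consecutive block matrices is at most $\|M(Y_1^{ilm})\|$. Take expected logarithms, divide by $i$ and let $i\to\infty$. By stationarity, (1) and (2), the sum of $\ell$ around the cycle is at most $-lm\,h(\theta)$.

Now erase cycles from $z_0,\dots,z_N$ until no state is repeated. Fewer than $K$ steps remain, and each contributes at most $0$. •

The next lemma is a form of the well-known concentration, or blowing-up, behavior of codings of i.i.d. processes (compare [13, 18]).

**Lemma 8** *Assume A2 and let $c,\varepsilon>0$. There is $\kappa>0$ with the following property. Let $\mathcal F_t$ be nonrandom sets of $c$-Lipschitz functions on $\Omega^t$, with $|\mathcal F_t|\le e^{\kappa t}$ for large $t$. Then almost surely, for all large $t$,*

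$$\max_{F\in\mathcal F_t}\big(F(Y_1^t)-\mathbb EF(Y_1^t)\big)\le\varepsilon t .$$

**Proof:** Approximate $f$ by a function of finitely many coordinates. This gives an $\Omega$-valued process $\tilde Y_s=\tilde f(\xi_{s-r},\dots,\xi_{s+r})$ with $\mathrm{Prob}(\tilde Y_s\ne Y_s)<\varepsilon/(3c)$.

Replacing $Y$ by $\tilde Y$ changes the mean of a $c$-Lipschitz function by at most $\varepsilon t/3$. By the ergodic theorem, almost surely for large $t$, it also changes the value of every such function by at most $\varepsilon t/3$.

The variable $F(\tilde Y_1^t)$ depends on $t+2r$ independent variables, each with influence at most $c(2r+1)$. Put $\kappa=\varepsilon^2/(18c^2(2r+1)^2)$. For $t\ge2r$, McDiarmid's inequality shows that $F(\tilde Y_1^t)$ exceeds its mean by more than $\varepsilon t/3$ with probability at most $e^{-2\kappa t}$. A union bound and the Borel–Cantelli lemma finish the proof. •

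**Lemma 9** *Let $0<\gamma\le1/L$, $c=2+\log(1/\gamma)$ and $0<\eta\le1/32$. For all large $t$ there is a set $\mathcal F_t$ of $c$-Lipschitz functions on $\Omega^t$, with $\log|\mathcal F_t|\le17c\eta t$, that has the following property. For every model with $K\le t^{1/2+\eta}$ and all entries of $Q$ at least $\gamma$, and for every $y\in\Omega^t$, some $F\in\mathcal F_t$ satisfies*

$$\log p^\theta(y)+t\,h(\theta)\le F(y)-\mathbb EF(Y_1^t)+17c\eta t.\tag{7}$$

**Proof:** The function $F$ will be the log-likelihood of a sparse version of the model. We delete most small transitions at random and scale up the others, a familiar device in matrix sparsification [1]. Some small transitions are too important for the given word $y$ to be left to chance. We show that only $O(t/\log t)$ of them are needed, and we list them separately.

All $o(\cdot)$ and $O(\cdot)$ terms below depend only on $t,\gamma,\eta,L$. Put

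$$\delta=\frac1{\log t},\quad m=\lceil\log^2t\rceil,\quad N=\lfloor t/m\rfloor,\quad\tau=Nm,\quad q=t^{-3\eta},\quad n=\Big\lceil\frac{8ct}{\log t}\Big\rceil .$$

Fix the model and the word $y$.

*Step 1: critical transitions.* For $0\le s\le\tau$, let $\beta_s(x)=(M(y_{s+1}\dots y_\tau)\mathbf 1)_x>0$ be the backward probabilities of [2], with $\beta_\tau=1$. Let $x_0$ maximize $\beta_0$ and put $Z=\beta_0(x_0)$. Then $Z\ge p^\theta(y)\ge\gamma^t$.

An *edge* is a pair of states $g=(x,z)$. For $1\le s\le\tau$ put

$$r_s(g)=Q_{zy_s}\,\beta_s(z)/\beta_{s-1}(x).$$

The backward recursion gives $\sum_zP_{xz}r_s(x,z)=1$. A *path* is a sequence $x_1,\dots,x_\tau$, with edges $g_s=(x_{s-1},x_s)$. Along any path the product of the $r_s$ telescopes:

$$\prod_sr_s(g_s)=Z^{-1}\prod_sQ_{x_sy_s}\le\gamma^{-t}.\tag{8}$$

Call $g$ *small* if $P_g\le t^{-1/4}$. At most $Kt^{1/4}$ edges are not small. Call $g$ *critical at time $s$* if it is small and $P_gr_s(g)>t^{-4\eta}$. Since $4\eta\le1/8$, such an edge satisfies

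$$\log r_s(g)\ge\log(1/P_g)-4\eta\log t\ge\tfrac12\log(1/P_g)\ge\tfrac18\log t.\tag{9}$$

*Step 2: random deletion.* Define random matrices $G_1,\dots,G_m$, with all entries independent. If $g$ is not small, let $G_j(g)=P_g$. If $g$ is small, let $G_j(g)=P_g/q$ with probability $q$, and $G_j(g)=0$ otherwise. Extend the sequence $G_j$ with period $m$. Put

$$T_s(g)=\begin{cases}P_g&\text{if }g\text{ is critical at time }s,\\ G_s(g)&\text{otherwise.}\end{cases}$$

For a letter $v$, let $\Delta(v)$ be the diagonal matrix with entries $Q_{zv}$, so that $M(v)=P\Delta(v)$. For $u\in\Omega^m$ put

$$\hat M(u)=(G_1+\delta P)\Delta(u_1)\cdots(G_m+\delta P)\Delta(u_m).$$

We claim that some outcome has the following three properties.

(a) For all $s\le\tau$ and all $x$, both $\sum_zT_s(x,z)r_s(x,z)$ and $\sum_zT_s(x,z)$ lie in $[1-\delta,1+\delta]$.

(b) The matrices $G_1,\dots,G_m$ have at most $8mt^{1-\eta}$ nonzero entries in total.

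(c) The sum of $\mathbb E\big[\hat M(Y_1^m)_{xz}/M(Y_1^m)_{xz}\big]$ over the pairs with $(P^m)_{xz}>0$ is at most $4K^2(1+\delta)^m$.

Each sum in (a) has mean $1$ and independent terms. The random terms of the first sum are at most $t^{-4\eta}/q=t^{-\eta}$. Those of the second are at most $t^{-1/4}/q\le t^{-\eta}$. By Bernstein's inequality, (a) fails with probability at most $4tK\exp(-\delta^2t^\eta/3)=o(1)$.

The count in (b) has mean at most $m(Kt^{1/4}+K^2q)\le2mt^{1-\eta}$. In (c) the denominators are positive because $Q$ is positive. Since $G_1,\dots,G_m$ are independent with mean $P$, the mean of $\hat M(u)$ is $(1+\delta)^mM(u)$ for every $u$. By Markov's inequality, each of (b) and (c) fails with probability at most $1/4$. This proves the claim, and we fix such an outcome.

*Step 3: a short list of edges.* Give each path the weight $\mu=\prod_sT_s(g_s)r_s(g_s)$. By (a), the total weight is at least $(1-\delta)^t$. Also by (a),

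$$\sum_{\text{paths}}\mu\prod_s\max(1,1/r_s(g_s))\le\sum_{\text{paths}}\prod_sT_s(g_s)(r_s(g_s)+1)\le4^t .$$

So the paths with $\sum_s\log^+(1/r_s(g_s))>2t$ have total weight at most $(4/e^2)^t$. By (8) and the bound $T_s(g)\le P_g/q$, the paths that use an edge with $P_g<e^{-t^2}$ have total weight at most $(K/(q\gamma))^te^{-t^2}$.

Call a path *good* if it has positive weight and is of neither kind. For large $t$ the good paths have total weight at least $\frac12(1-\delta)^t=e^{-o(t)}$. By (8), a good path satisfies

$$\sum_s\log^+r_s(g_s)\le t\log(1/\gamma)+2t=ct .$$

By (9), it therefore has at most $n$ *critical steps*, that is, times $s$ at which $g_s$ is critical. The set $S$ of edges it uses at these steps satisfies

$$|S|\le n,\qquad\sum_{g\in S}\log(1/P_g)\le2ct.\tag{10}$$

There are at most $t^{1+2\eta}$ edges. So the number of sets of at most $n$ edges is bounded by

$$(e\,t^{1+2\eta}/n)^n=\exp(16c\eta t+o(t)).\tag{11}$$

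The states $z_b=x_{bm}$, $0\le b\le N$, can be chosen in at most $K^{N+1}=e^{o(t)}$ ways. Hence there is a set $\mathcal C$ of good paths, all with the same $S$ and the same $z_0,\dots,z_N$, whose total weight satisfies

$$\mu(\mathcal C)\ge\exp(-16c\eta t-o(t)).\tag{12}$$

*Step 4: the function $F$.* Replace the entries of $P$ below $e^{-t^2}$ by zero. Round the other entries of $P$, and all entries of $Q$, down to integer powers of $e^{-\delta}$. Call the results $P'$ and $Q'$. Form $\Delta'$ from $Q'$, and form $G_j'$ from $P'$ with the same deletions and scale factors as $G_j$. Put

$$R_j(g)=G_j'(g)+\delta P_g'\mathbf 1_{\{g\in S\}},$$

again extended with period $m$. For $u\in\Omega^t$ define

$$F(u)=\sum_{b=1}^N\log\big(R_1\Delta'(u_{(b-1)m+1})\cdots R_m\Delta'(u_{bm})\big)_{z_{b-1}z_b}.$$

Along a path in $\mathcal C$ we have $R_s(g_s)\ge\delta e^{-\delta}T_s(g_s)$ at the critical steps, and $R_s(g_s)\ge e^{-\delta}T_s(g_s)$ at the other steps. Summing over $\mathcal C$ and using (8) gives

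$$e^{F(y)}\ge\delta^ne^{-2\delta t}Z\,\mu(\mathcal C).$$

Since $n\log(1/\delta)=o(t)$, (12) yields

$$\log p^\theta(y)\le F(y)+16c\eta t+o(t).\tag{13}$$

In particular $F(y)$ is finite. The entries of $Q'$ lie in $[\gamma e^{-\delta},1]$, so $F$ is finite everywhere and $c$-Lipschitz.

Next, $R_j\le G_j+\delta P$ and $\Delta'\le\Delta$, so each matrix product in $F$ is at most the corresponding $\hat M$. Also $(P^m)_{z_{b-1}z_b}>0$, because the paths in $\mathcal C$ have positive weight. By stationarity, Jensen's inequality and (c), the $b$-th term of $F(Y_1^t)$ has mean at most $\ell_{z_{b-1}z_b}+\log(4K^2)+\delta m$. Lemma 7 now gives

$$\mathbb EF(Y_1^t)\le-(N-K)m\,h(\theta)+N\log(4K^2)+\delta t\le-t\,h(\theta)+o(t).\tag{14}$$

The last step uses $h(\theta)\le\log(1/\gamma)$ and $(K+1)m=o(t)$. Inequalities (13) and (14) imply (7) for large $t$.

*Step 5: counting.* Let $\mathcal F_t$ consist of all functions obtained in this way, as the model and $y$ vary. Such a function is determined by the following data.

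- The number $K$, the states $z_b$ and the matrix $Q'$. Each entry of $Q'$ has $O(\log t)$ possible values, so there are $e^{o(t)}$ choices.
- The nonzero entries of $G_1',\dots,G_m'$. Each has $t^{O(1)}$ possible positions and values, so by (b) there are $e^{o(t)}$ choices.
- The set $S$. The number of choices is bounded by (11).
- The integers $i_g\ge0$ with $P_g'=e^{-\delta i_g}$, for $g\in S$. By (10) their sum is at most $J=\lceil2ct/\delta\rceil+n$. The number of choices is at most $\binom{J+n}{n}=\exp(O(n\log\log t))=e^{o(t)}$.

Thus $\log|\mathcal F_t|\le16c\eta t+o(t)$. •

**Proof of Lemma 5** We may assume $\gamma\le1/L$, since otherwise there are no such models. Let $c=2+\log(1/\gamma)$, and take $\kappa$ from Lemma 8 for $c$ and $\varepsilon/2$. Choose $0<\eta\le1/32$ with $17c\eta\le\min(\kappa,\varepsilon/2)$. Apply Lemma 8 to the sets $\mathcal F_t$ of Lemma 9. Almost surely, for large $t$, the right side of (7) is at most $\varepsilon t$ for every $F\in\mathcal F_t$. •

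One more lemma, a version of the usual Laplace argument, takes us from likelihoods to posteriors.

**Lemma 10** *Fix $y$ for which the conclusion of Lemma 6 holds. Let $\Theta_t$ be measurable sets such that $\Pi_0$-almost every $\theta$ lies in $\Theta_t$ for all large $t$. Suppose that*

$$\limsup_{t\to\infty}\ \sup_{\theta\in\Theta_t}\big(p^\theta(y_1^t)^{1/t}-e^{-h(\theta)}\big)\le0.\tag{15}$$

*Then, for every measurable $A$,*

$$\Big(\int_{A\cap\Theta_t}p^\theta(y_1^t)\,d\Pi_0\Big)^{1/t}\to e^{-h(A)}.\tag{16}$$

*In the countable case, any maximizers $\theta_t$ of $p_0^\theta p^\theta(y_1^t)$ over $\Theta_t$ satisfy $h(\theta_t)\to h^*$.*

**Proof:** The upper bound in (16) follows from (15), since $h\ge h(A)$ almost everywhere on $A$. For the lower bound, suppose that $h(A)<v<\infty$. The set $A\cap\{h<v\}$ has positive prior probability. By Lemma 6 and (1), $e^{vt}p^\theta(y_1^t)\mathbf 1_{\Theta_t}(\theta)\to\infty$ almost everywhere on it. By Fatou's lemma, the integral in (16) eventually exceeds $e^{-vt}$.

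In the countable case, fix $\zeta\in\Theta$. For large $t$ we have $p^{\theta_t}(y_1^t)\ge p_0^\zeta p^\zeta(y_1^t)$. Taking $t$-th roots and using (15) gives $\liminf_te^{-h(\theta_t)}\ge e^{-h(\zeta)}$. Now take the supremum over $\zeta$. •

**Proof of Theorem 1** Let $\Theta_t=\{K\le K_0\}$. Lemma 6 and (1) give (15). Dividing (16) for $A$ by (16) for $\Theta$ gives (4). The statement about $\hat\theta_t$ is the last part of Lemma 10. •

**Proof of Theorem 2** Let $k_t$ be the least integer $k\ge\sqrt t$ with $\Pi_0(K>k)\le t^{-t}$. Given $\eta>0$, choose $a<2$ with $a(1/2+\eta)>1$. By C and Markov's inequality, for large $t$,

$$\Pi_0(K>t^{1/2+\eta})\le\exp\big(-t^{a(1/2+\eta)}\big)\sum_kw_k\exp(k^a)\le t^{-t}.$$

So for every $\eta>0$ we have $k_t\le t^{1/2+\eta}$ eventually. Apply Lemma 5 with $\varepsilon=1,1/2,1/3,\dots$. It shows that $\Theta_t=\{K\le k_t\}$ satisfies (15) almost surely, so Lemma 10 applies.

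The models outside $\Theta_t$ contribute at most $t^{-t}$ to each integral in (3). The $t$-th root of this bound tends to zero, so (16) also holds with $A$ in place of $A\cap\Theta_t$. This gives (4).

In the countable case, any fixed $\zeta$ satisfies $p_0^\zeta p^\zeta(y_1^t)\ge p_0^\zeta\gamma^t>t^{-t}$ for large $t$. Hence $\hat\theta_t\in\Theta_t$ eventually, and Lemma 10 gives $h(\hat\theta_t)\to h^*$. •

**Proof of Theorem 3** In Case $i$, start from Example $i$ of Section 5. Discard the index $j=1$, so that some $k$ with $w_k>0$ is not among the remaining $K_j$.

First we make the models strictly positive. Replace the entries of each model in $\mathcal B_j$ by $(1-\rho)P_{xz}+\rho/K$ and $(1-\rho)Q_{xy}+\rho/2$, and use the new stationary vector. The stationary vector is continuous at an irreducible matrix, and $e^{-h}$ is continuous by Lemma 6. So for small enough $\rho=\rho_j>0$, (5) gives $h\ge h(\theta_0)+\varepsilon$ for the new models, and each word of length $t_j$ keeps at least half of its likelihood. Any lower bound $\gamma\le1/2$ on the emissions is preserved.

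Next we adjust the number of states. A state can be split into copies with the same outgoing and emission probabilities, its incoming and initial probabilities being divided equally among them. This preserves positivity, stationarity and all likelihoods. We may therefore assume that each model in $\mathcal B_j$ has exactly $K_j$ states, and we give it prior weight $w_{K_j}/|\mathcal B_j|$. For every other $k$ with $w_k>0$, we give weight $w_k$ to a copy of $\theta_0$ split into $k$ states.

The resulting collection has $\Pi_0(K=k)=w_k$ and $h^*=h(\theta_0)$. It satisfies B2 in Cases 1 and 2. At time $t_j$, the copies of $\theta_0$ almost surely have total unnormalized posterior weight at most

$$p^{\theta_0}(Y_1^{t_j})=\exp\big(-t_j(h^*+o(1))\big).$$

By (6), for large $j$ some member of $\mathcal B_j$ has weight at least $\frac12\exp(-t_j(h^*-\varepsilon))$. All models other than the copies of $\theta_0$ have $h\ge h^*+\varepsilon$. Hence $\Pi_{t_j}(h\ge h^*+\varepsilon)\to1$, and $h(\hat\theta_{t_j})\ge h^*+\varepsilon$ for large $j$. •

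**Proof of Theorem 4** For every $\eta>0$ we have $k_t\le t^{1/2+\eta}$ eventually. By Lemma 5, the sets $\Theta_t=\{K\le k_t\}$ satisfy (15) almost surely. Since $k_t\to\infty$, Lemma 10 applies and gives both parts of convergence for the truncated algorithm. •
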